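# The price of planning ahead: Open-loop versus adaptive exploration of stable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential dual control fixes its exploration input before any data are seen. We determine how much input energy this commitment can cost, for Schur stable linear systems with measured state and Gaussian process noise of known variance. To a prior set of plants with spectral radius bounded away from one, we associate the value $\kappa$ of a convex program over input spectra. For any factor above $\kappa$, one deterministic input with that factor times a given energy budget, followed by an offline computation, reproduces every adaptive experiment within the budget up to a prescribed total variation error. Its duration is a constant multiple of the adaptive duration plus a polynomial overhead. Controllability is not needed. If the prior set has dense interior and there are no more inputs than states, no factor below $\kappa$ suffices, even for inputs tailored to an $H_2$ control task. When only a region containing the poles is known, we prove $\kappa\le 2mnS$ for $n$ states and $m$ inputs, and $\kappa\sim mnS/2$ as $n\to\infty$. Here $S$ is the integral of an explicit envelope of Poisson kernels, and this envelope is the limiting shape of the optimal spectrum in each channel. For an interval of real poles, it is a band-limited $1/f$ spectrum.

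## I. Introduction

The best experiment on a system depends on the system. Dual control [2] resolves this circularity by letting the input react to incoming data, but optimal dual controllers can rarely be computed. Sequential methods instead choose an exploration signal from prior knowledge, apply it, and then implement a controller based on the data [3]. Venkatasubramanian, Köhler, Berberich and Allgöwer [1] obtain a harmonic input and a gain-scheduled controller from one semidefinite program, which minimizes exploration energy subject to an a priori $H_2$ guarantee. Finite-sample exploration guarantees are given in [4]. These conditions are sufficient, and they leave open how much energy a strategy that reacts to the data could save.

Adaptive designs attain instance-optimal rates once enough data have been collected [5], [6]. For finite model classes, the benefit of an oracle design over white noise is expressed through instance-dependent matrices in [7]. In robust experiment design, band-limited $1/f$ noise is nearly minimax for a one-parameter first-order system [8] and optimal for particular variance criteria under diffuse prior knowledge [9]. Each of these results concerns a particular criterion. Inputs that serve a whole class of plants are studied for noise-free or bounded-noise data in [10]–[12], and adaptivity gaps for linear bandits in [13].

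In this article, we compare open-loop and adaptive exploration for all design objectives at once. We use the model of [1], with measured state, Gaussian noise and Schur stable dynamics, and prove three results.

First, a single input can replace every adaptive experiment. After it has been applied, any adaptive strategy can be run offline against the least-squares statistics. The result has almost the law it would have had on the true plant. The energy is multiplied by any factor above a constant $\kappa$ of the prior set (Theorem 2).

Second, this constant is exact for prior sets with dense interior, such as the ellipsoids of [1], if there are no more inputs than states. With a smaller factor, even targeted open-loop inputs lose to an adaptive strategy on some $H_2$ task (Theorem 3).

Third, we evaluate $\kappa$ when the prior knowledge is a region containing the poles (Theorem 1). For systems of order at least two, it grows logarithmically in the ratio of time scales if the poles lie in a real interval, and linearly in the inverse stability margin if they lie in a disc centered at the origin.

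## II. Problem Statement

*Notation.* The unit circle is $\mathbb T=\{e^{j\omega}\}$, and $\mu$ is normalized arc length on it. A sequence $(f_k)_{k\ge0}$ is identified with $f(\zeta)=\sum_kf_k\zeta^k$, so products are convolutions. We write $\|f\|_2^2=\sum_k\|f_k\|^2$, $\|f\|_{[N]}^2=\sum_{k<N}\|f_k\|^2$ and $\|f\|_\infty=\max_{\mathbb T}\|f\|$. The Frobenius norm is $\|\cdot\|_F$, and $\|Z\|_M^2=\operatorname{tr}(ZMZ^\top)$. The standard normal tail probability is $Q$, and $\mathrm{TV}$ is total variation distance. For $|\lambda|<1$, let

$$
b_\lambda(\zeta)=\frac{\zeta-\lambda}{1-\bar\lambda\zeta},\qquad P_\lambda(\zeta)=\frac{1-|\lambda|^2}{|\zeta-\lambda|^2}.
$$

The Poisson kernel $P_\lambda$ is the derivative of the phase of $b_\lambda$ on $\mathbb T$, and $\int P_\lambda\,d\mu=1$.

### A. Setting

Consider

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad w_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I),\tag{1}
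$$

with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and known $\sigma>0$. Let $\theta=[A\ B]$, $\phi_k=[x_k^\top\ u_k^\top]^\top$ and $d=n+m$. The transfer matrix from $u$ to $\phi$ is

$$
V_\theta(\zeta)=\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\ I\end{bmatrix}.
$$

**Assumption 1.** The plant lies in a known nonempty set $\Theta$. For some $\rho<1$, the spectral radius of $A$ is at most $\rho$ for all $[A\ B]\in\Theta$.

We set $\beta=(1+\rho)/(1-\rho)$. We assume neither controllability nor bounds on $\|A\|$ and $\|B\|$.

A *strategy* $\pi$ of length $T$ draws an independent random seed and chooses each $u_k$, $k<T$, as a measurable function of the seed and $x_0,\dots,x_k$. Its *transcript* consists of the seed and $x_1,\dots,x_T$, and has law $\mathbb P_\theta^\pi$. The strategy returns a controller, which is any measurable function of the transcript. Its *energy* is $\sum_{k<T}\|u_k\|^2$. It is *open-loop* if its inputs depend only on the seed.

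### B. Exploration goal

**Definition 1 (Price of open-loop exploration).** A factor $c$ is *sufficient* if, for every $T$ and $\epsilon>0$, there is a length $N$ with the following property. For every $E>0$ and every strategy of length $T$ and energy at most $E$, some open-loop strategy of length $N$ and energy at most $cE$ returns a controller with the same law, up to $\epsilon$ in total variation, for every $\theta\in\Theta$. The *price* is the infimum of the sufficient factors.

The length $N$ may not depend on $E$. Otherwise, one could learn $A$ from the process noise at no cost by waiting. We will identify the price with the following quantity.

**Definition 2 (Dominating spectrum).** A *spectrum* is a finite measure $\Sigma$ on $\mathbb T$ with Hermitian positive semidefinite $m\times m$ values and $d\Sigma(\bar\zeta)=\overline{d\Sigma(\zeta)}$. Its mass is $|\Sigma|=\operatorname{tr}\Sigma(\mathbb T)$. It *dominates* $\Theta$ if

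$$
\int f\,d\Sigma\,f^{\mathsf H}\ \ge\ \|f\|_\infty^2\qquad\text{for all } f=v^\top V_\theta,\quad v\in\mathbb R^d,\ \theta\in\Theta.\tag{2}
$$

The infimum of $|\Sigma|$ over dominating spectra is denoted by $\kappa(\Theta)$.

The left side of (2) is the excitation that $\Sigma$ produces in direction $v$. The right side is the supremum of that excitation over all unit-energy inputs. For a single plant, this is a variant of G-optimal design [14].

Section III collects preliminary bounds. Section IV turns a spectrum into a finite input and evaluates $\kappa$. Section V presents the sequential algorithm and proves that its energy factor is optimal.

## III. Preliminaries

### A. Inequalities for rational functions

The next lemma is classical in substance. Statement I comes from the Bernstein–Szegő inequality for rational functions [15]. The reproducing kernel behind statement III is used for variance analysis in [16]. Appendix A contains a proof.

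**Lemma 1.** Let $\chi(\zeta)=\prod_{i=1}^{\bar n}(1-\lambda_i\zeta)$ have real coefficients, with $\bar n\ge1$ and $0\le|\lambda_i|<1$. Let $\tau=\sum_iP_{\lambda_i}$ and $f=p/\chi$, where $p$ is a row of complex polynomials of degree at most $\bar n$. Then the following hold on $\mathbb T$.

**I.** $\|f\|_\infty^2\le2\int\|f\|^2\tau\,d\mu$, and $\big|\frac{d}{d\omega}\|f\|^2\big|\le\frac12\tau\|f\|_\infty^2$.

**II.** $\sum_kk\|f_k\|^2\le\|\tau\|_\infty\|f\|_2^2$.

**III.** If $p$ is scalar with real coefficients, then

$$
|f(e^{j\omega})|^2\le\tfrac12\Big(1+\tau+\min\big\{1+\tau,\ |\sin\omega|^{-1}\big\}\Big)\|f\|_2^2 .
$$

The lemma applies to $v^\top V_\theta$ with $\chi=\det(I-\zeta A)$, $\bar n=n$ and $\tau\le n\beta$. In particular, $2n\beta I\,d\mu$ dominates $\Theta$, so

$$
\kappa(\Theta)\le2mn\beta.\tag{3}
$$

If $f$ is multiplied by a polynomial of degree at most $r$, the lemma applies with $\tau+r$ in place of $\tau$.

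### B. Concentration of the excitation

Let $W=\sigma^2\operatorname{diag}\big(\sum_{k\ge0}A^k(A^k)^\top,\,0\big)\in\mathbb R^{d\times d}$.

**Lemma 2.** Let Assumption 1 hold, and apply a deterministic input $u$ for $N\ge2n\beta$ steps. Let $D=\sum_{k<N}\phi_k\phi_k^\top$ and $\bar D=\mathbb ED$. For $f=v^\top V_\theta$,

$$
\tfrac N2\,v^\top Wv\ \le\ v^\top\bar Dv-\|fu\|_{[N]}^2\ \le\ N\,v^\top Wv.\tag{4}
$$

Moreover, for $\alpha>0$,

$$
\mathbb P\big((1-\alpha)\bar D\preceq D\preceq(1+\alpha)\bar D\big)\ \ge\ 1-\frac{16n\beta d^2}{N\alpha^2}.\tag{5}
$$

*Proof.* Let $v_x$ be the state part of $v$ and $g=\sigma v_x^\top\zeta(I-\zeta A)^{-1}$. Lemma 1 applies to $g$, and $\|g\|_2^2=v^\top Wv$. The vector $(v^\top\phi_k)_{k<N}$ is Gaussian with mean $y=((fu)_k)_{k<N}$. Its covariance $C$ has trace $\sum_k\max\{N-k,0\}\|g_k\|^2$. By Lemma 1.II, this trace lies between $(N-n\beta)\|g\|_2^2$ and $N\|g\|_2^2$, which proves (4).

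By Lemma 1.I and (4),

$$
\|C\|\le\|g\|_\infty^2\le2n\beta\|g\|_2^2\le\frac{4n\beta}{N}\,v^\top\bar Dv .
$$

Hence

$$
\operatorname{Var}(v^\top Dv)=4y^\top Cy+2\operatorname{tr}C^2\le\frac{16n\beta}{N}(v^\top\bar Dv)^2 .
$$

Almost surely, $D$ vanishes on $\ker\bar D$. On a complement, choose coordinates in which $\bar D=I$. By polarization, each entry of $D-I$ has variance at most $16n\beta/N$. Markov's inequality for $\|D-I\|_F^2$ gives (5). ∎

## IV. Universal Exploration

### A. Exploration input

We first realize a dominating spectrum by a finite signal, including all transients.

**Lemma 3.** Let Assumption 1 hold, let $\Sigma$ dominate $\Theta$, and let $\gamma\in(0,1)$. There is a deterministic input $u^\circ$ of length $T_1$, with $T_1$ bounded by a polynomial in $n,m,\beta,|\Sigma|,1/\gamma$, such that $\|u^\circ\|_2^2\le(1+\gamma)|\Sigma|$ and

$$
\|fu^\circ\|_{[T_1]}\ge\|f\|_\infty\qquad\text{for all }f=v^\top V_\theta,\quad v\in\mathbb R^d,\ \theta\in\Theta.\tag{6}
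$$

*Proof.* Set

$$
\alpha=\gamma/8,\qquad r=\lceil(2n\beta|\Sigma|/\alpha)^2\rceil,\qquad \ell=\lceil4mr(n\beta+r)/\alpha^2\rceil,\qquad T_1=mr\ell .
$$

**Part I (pulses).** The block Toeplitz matrix $R$ with blocks $R_{kl}=\frac1r\int\zeta^{l-k}d\Sigma$, $0\le k,l<r$, is real and positive semidefinite, and has trace $|\Sigma|$. Write $R=\sum_{i=1}^{mr}h_ih_i^\top$ and regard each $h_i$ as an input of length $r$. For $\xi\in\mathbb T$,

$$
\sum_ih_i(\xi)h_i(\xi)^{\mathsf H}=\int F_r(\xi/\zeta)\,d\Sigma(\zeta),\qquad F_r(\xi)=\frac1r\Big|\sum_{k<r}\xi^k\Big|^2 .
$$

The Fejér kernel $F_r$ is a probability density. With $\omega\in[-\pi,\pi]$,

$$
\int|\omega|F_r\,d\mu\le\pi\Big(\int\sin^2(\omega/2)F_r\,d\mu\Big)^{1/2}=\frac{\pi}{\sqrt{2r}} .
$$

Applying Lemma 1.I to $fa$ for all unit vectors $a\in\mathbb C^m$ shows that $f^{\mathsf H}f$ is Lipschitz in $\omega$, in operator norm, with constant $\frac12n\beta\|f\|_\infty^2$. Together with (2), this gives

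$$
Y^2:=\sum_i\|fh_i\|_2^2\ge\Big(1-\frac{\pi n\beta|\Sigma|}{2\sqrt{2r}}\Big)\|f\|_\infty^2\ge(1-\alpha)^2\|f\|_\infty^2 .
$$

**Part II (concatenation).** The input $\bar u=\sum_i\zeta^{(i-1)\ell}h_i$ has energy $|\Sigma|$. Split $fh_i$ into a head, consisting of its first $\ell$ coefficients, and a tail $t_i$. Lemma 1.II gives $\|t_i\|_2^2\le(n\beta+r)\|fh_i\|_2^2/\ell$. By Cauchy–Schwarz, $\sum_i\|t_i\|_2\le\alpha Y/2$.

The shifted heads occupy disjoint windows within the first $T_1$ steps. Therefore

$$
\|f\bar u\|_{[T_1]}\ge Y-2\sum_i\|t_i\|_2\ge(1-\alpha)^2\|f\|_\infty .
$$

Take $u^\circ=\bar u/(1-\alpha)^2$ and note that $(1-\alpha)^{-4}\le1+\gamma$. ∎

### B. The optimal spectrum for a pole region

Let $\Lambda$ be a nonempty compact subset of the open unit disc that is closed under conjugation. Let $\Theta_\Lambda$ contain all $[A\ B]$ for which the eigenvalues of $A$ lie in $\Lambda$. If $\Lambda$ has no real point, only even $n$ are considered. Define

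$$
q(\zeta)=\max_{\lambda\in\Lambda}\frac{P_\lambda(\zeta)+P_{\bar\lambda}(\zeta)}2,\qquad S=\int q\,d\mu\ \ge1 .\tag{7}
$$

In the terminology of universal coding, $q/S$ is Shtarkov's normalized maximum likelihood density [17] for the symmetrized Poisson kernels.

**Theorem 1.** There are universal constants $c_0,C_0>0$ such that the following hold.

**I.** The spectrum $2nq\,I\,d\mu$ dominates $\Theta_\Lambda$. Hence $\kappa(\Theta_\Lambda)\le2mnS$.

**II.** If $n\ge C_0\log(2S)$, then $\kappa(\Theta_\Lambda)\ge c_0mnS$. If $\Lambda$ is a real interval or a disc centered at the origin, this bound holds for all $n\ge2$.

**III.** For fixed $\Lambda$ and $m$,

$$
\lim_{n\to\infty}\frac{\kappa(\Theta_\Lambda)}{mn}=\frac S2 .
$$

If dominating spectra $\Sigma_n$ satisfy $|\Sigma_n|/(mn)\to S/2$, then each diagonal entry of $\Sigma_n/n$ converges weakly to $\frac12q\,d\mu$.

*Proof.* **Part I (reduction to one input).** Let $\mathcal R_n$ be the set of scalar functions $p/\chi$ as in Lemma 1, with $p$ real, $\bar n=n$ and all $\lambda_i\in\Lambda$. Call a conjugation-invariant measure $\nu\ge0$ *admissible* if $\int|f|^2d\nu\ge\|f\|_\infty^2$ for all $f\in\mathcal R_n$.

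If $\nu$ is admissible, summing over the entries of $v^\top V_\theta$ shows that $\nu I$ dominates $\Theta_\Lambda$. Conversely, every $f\in\mathcal R_n$ has a companion realization driven by any one input channel. So every diagonal entry of a dominating spectrum is admissible. Thus $\kappa(\Theta_\Lambda)$ is $m$ times the infimum of the admissible masses.

The poles of a real system are closed under conjugation, so $\tau\le nq$. Lemma 1.I now proves statement I.

**Part II (asymptotic upper bound).** Fix $\eta>0$. Choose an even trigonometric polynomial $s$ with $s>q/2$ on $\mathbb T$, $s>q$ on a closed neighborhood of $\pm1$, and $\int s\,d\mu\le S/2+\eta$. By the Fejér–Riesz theorem, $s=|h|^2$ for a real polynomial $h$, of degree $r$ say. For $f\in\mathcal R_n$, Lemma 1.III applied to $fh$ gives

$$
|f|^2s\le\tfrac12\Big(1+r+nq+\min\{1+r+nq,\ |\sin\omega|^{-1}\}\Big)\int|f|^2s\,d\mu .
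$$

For all large $n$, the factor before the integral is at most $ns$ everywhere. Then $ns\,d\mu$ is admissible. Hence $\limsup\kappa(\Theta_\Lambda)/(mn)\le S/2$.

**Part III (test functions).** Let $\nu$ be admissible. Suppose $F=f_1+jf_2$ with $f_1,f_2\in\mathcal R_n$. Then $|F(\zeta)|^2+|F(\bar\zeta)|^2=2|f_1(\zeta)|^2+2|f_2(\zeta)|^2$, and therefore

$$
\int|F|^2d\nu\ge\|f_1\|_\infty^2+\|f_2\|_\infty^2\ge\tfrac12\|F\|_\infty^2.\tag{8}
$$

Fix $\lambda\in\Lambda$ and a complex polynomial $g$ of degree at most $r$. Put $r'=r$ if $\lambda$ is real and $r'=2r$ otherwise. Suppose $r'\le n$, and let $k=\lfloor(n-r')/2\rfloor+1$. For $a\in\mathbb T$, define

$$
F_a=g(b_\lambda)\sum_{l<k}(\bar a\,b_\lambda b_{\bar\lambda})^l .
$$

This function can be written over a real denominator with $r'+2(k-1)\in\{n-1,n\}$ factors. If one factor is missing, then $\Lambda$ has a real point, which supplies it. Thus (8) applies to $F_a$.

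The average of $|F_a|^2$ over $a$ is $k|g(b_\lambda)|^2$. At a point where $b_\lambda b_{\bar\lambda}=a$, we have $|F_a|^2=k^2|g(b_\lambda)|^2$. Moreover, $b_\lambda b_{\bar\lambda}$ maps each of the upper and lower half circles $\mathbb T_\pm$ once around $\mathbb T$, with Jacobian $P_\lambda+P_{\bar\lambda}$. Averaging (8) over $a$ therefore gives, for either sign,

$$
\int|g(b_\lambda)|^2d\nu\ \ge\ \frac k2\int_{\mathbb T_\pm}|g(b_\lambda)|^2(P_\lambda+P_{\bar\lambda})\,d\mu.\tag{9}
$$

**Part IV (asymptotic lower bound).** Let $\nu_n$ be admissible for order $n$ with mass $O(n)$, and let $\nu_\infty$ be a weak limit of a subsequence of $\nu_n/n$. Divide (9) by $n$ and pass to the limit with $g$ fixed. By the Weierstrass and Fejér–Riesz theorems, the functions $|g(b_\lambda)|^2$ are uniformly dense in the nonnegative continuous functions on $\mathbb T$. It follows that

$$
d\nu_\infty\ge\tfrac14(P_\lambda+P_{\bar\lambda})\,d\mu .
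$$

Letting $\lambda$ range over a countable dense subset of $\Lambda$ gives $d\nu_\infty\ge\frac12q\,d\mu$. With Part II, this proves the limit in statement III. If $\nu_\infty$ has mass $S/2$, it must equal $\frac12q\,d\mu$, which proves the weak convergence.

Statement II is derived from (9) in Appendix B. ∎

## V. Dual Control

### A. Proposed algorithm

Inequality (6) compares excitation. To compare control performance, we use the data to replay the adaptive experiment. Each simulated transition is drawn from the current least-squares statistics and is then subtracted from them. The procedure is recursive least squares run backwards.

**Algorithm 1 (Open-loop exploration and replay).**

1. Apply a deterministic input for $N$ steps. Store $\Gamma_0=\sum_{k<N}\phi_k\phi_k^\top$ and $H_0=\sum_{k<N}x_{k+1}\phi_k^\top$.
2. Select any strategy $\pi$ of length $T$. Draw its seed and set $\tilde x_0=0$.
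3. For $k=0,\dots,T-1$:
   - Obtain $\tilde u_k$ from $\pi$. Set $\tilde\phi_k=[\tilde x_k^\top\ \tilde u_k^\top]^\top$ and $\Gamma_{k+1}=\Gamma_k-\tilde\phi_k\tilde\phi_k^\top$.
   - If $\Gamma_{k+1}\not\succ0$, abort and return a fixed default controller.
   - Draw $\tilde x_{k+1}\sim\mathcal N\big(H_k\Gamma_k^{-1}\tilde\phi_k,\ \sigma^2(1-\tilde\phi_k^\top\Gamma_k^{-1}\tilde\phi_k)I\big)$.
   - Set $H_{k+1}=H_k-\tilde x_{k+1}\tilde\phi_k^\top$.
4. Return the controller that $\pi$ assigns to the simulated transcript.

Only step 1 uses the plant. We write $\widetilde{\mathbb P}_\theta^\pi$ for the law of the simulated transcript, including the randomness of step 1, with abortion as an additional outcome.

### B. Theoretical analysis

Sampling conditionally on a sufficient statistic is the basic device in the comparison of experiments [18]. A scalar version for adaptively chosen Gaussian measurements appears in differential privacy [19]. Here, the matrix $\Gamma_0$ is itself random and depends on the noise. The next lemma shows that its concentration is enough.

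For a transcript of $\pi$, let $G=\sum_{k<T}\phi_k\phi_k^\top$.

**Lemma 4.** Fix $\theta$ and $\gamma,\epsilon\in(0,1)$, and set $\alpha=(\gamma\epsilon^2/(14nd))^2$. Suppose that a deterministic matrix $\bar\Gamma\succ0$ satisfies $(1-\alpha)\bar\Gamma\preceq\Gamma_0\preceq\bar\Gamma$ with probability at least $1-\epsilon$. Then

$$
\mathrm{TV}(\widetilde{\mathbb P}_\theta^\pi,\mathbb P_\theta^\pi)\le5\epsilon+\mathbb P_\theta^\pi\big(G\not\preceq(1-\gamma)\bar\Gamma\big).
$$

*Proof.* **Part I (density of the replay).** Let $\mathsf n_\Gamma$ be the density of an $n\times d$ matrix with independent $\mathcal N(0,\sigma^2\Gamma)$ rows. Let $w\sim\mathcal N(0,\sigma^2I)$ and $Z'\sim\mathsf n_{\Gamma-\phi\phi^\top}$ be independent. Then $Z=Z'+w\phi^\top$ has density $\mathsf n_\Gamma$, and

$$
w\mid Z\ \sim\ \mathcal N\big(Z\Gamma^{-1}\phi,\ \sigma^2(1-\phi^\top\Gamma^{-1}\phi)I\big).
$$

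By Bayes' rule, this law has density $\mathsf n_{\Gamma-\phi\phi^\top}(Z-w\phi^\top)/\mathsf n_\Gamma(Z)$ with respect to $\mathcal N(0,\sigma^2I)$.

Put $Z_k=H_k-\theta\Gamma_k$ and $\tilde w_k=\tilde x_{k+1}-\theta\tilde\phi_k$. The algorithm draws $\tilde w_k$ from exactly this conditional law, with $(\Gamma,Z,\phi)=(\Gamma_k,Z_k,\tilde\phi_k)$. Also, $Z_{k+1}=Z_k-\tilde w_k\tilde\phi_k^\top$, so the densities telescope. Given the data of step 1, the non-aborted transcripts thus have density $\mathcal L(\Gamma_0,Z_0)$ with respect to $\mathbb P_\theta^\pi$, where

$$
\mathcal L(\Gamma,Z)=\mathbf 1\{G\prec\Gamma\}\,\frac{\mathsf n_{\Gamma-G}(Z-Y)}{\mathsf n_\Gamma(Z)},\qquad Y=\sum_{k<T}(x_{k+1}-\theta\phi_k)\phi_k^\top.\tag{10}
$$

Here $G$ and $Y$ are functions of the transcript. In particular, $\int\mathcal L(\Gamma,Z)\,d\mathbb P_\theta^\pi\le1$ for every $(\Gamma,Z)$.

The ratio (10) is unchanged by rescaling the noise or by a linear change of regressor coordinates. We may therefore take $\sigma=1$ and $\bar\Gamma=I$.

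**Part II (Gaussian completion).** In the real experiment, $Z_0=\sum_{k<N}w_k\phi_k^\top$. Let $t$ be the first index with $\sum_{k\le t}\phi_k\phi_k^\top\not\preceq I$, or $t=N$ if there is none. The event $\{k<t\}$ is determined before $w_k$ is drawn. With an independent standard Gaussian $n\times d$ matrix $\Xi$, define

$$
Z^*=\sum_{k<t}w_k\phi_k^\top+\Xi\Big(I-\sum_{k<t}\phi_k\phi_k^\top\Big)^{1/2}.
$$

Successive conditioning gives $\mathbb E\exp(\operatorname{tr}(M^\top Z^*)-\frac12\|M\|_F^2)=1$ for every $M$. Hence $Z^*$ has density $\mathsf n_I$.

Let $R^2=nd/\epsilon$. Define an event for the real experiment and a set of transcripts by

$$
\mathcal E=\{(1-\alpha)I\preceq\Gamma_0\preceq I,\ \|\Xi\|_F\le R,\ \|Z^*\|_F\le R\},
$$

$$
\mathcal F=\{G\preceq(1-\gamma)I,\ \|Y\|_F\le R\}.
$$

Markov's inequality gives $\mathbb P(\mathcal E^c)\le3\epsilon$. On $\mathcal E$, we have $t=N$ and $\|Z_0-Z^*\|_F\le\sqrt\alpha R$. If the martingale $Y$ is stopped in the same way, its second moment is at most $nd$. Consequently,

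$$
\mathbb P_\theta^\pi(\mathcal F^c)\le\epsilon+\mathbb P_\theta^\pi\big(G\not\preceq(1-\gamma)I\big).\tag{11}
$$

**Part III (comparison).** For $G\prec\Gamma$,

$$
2\log\mathcal L(\Gamma,Z)=n\log\det\Gamma-n\log\det(\Gamma-G)+\|Z\|_{\Gamma^{-1}}^2-\|Z-Y\|_{(\Gamma-G)^{-1}}^2 .
$$

On $\mathcal E\times\mathcal F$, we have $I-G\succeq\gamma I$ and $(1-\alpha/\gamma)(I-G)\preceq\Gamma_0-G\preceq I-G$. We also have $\|Z^*-Y\|_F\le2R$ and $\|Z_0-Y\|_F\le3R$. When $(I,Z^*)$ is replaced by $(\Gamma_0,Z_0)$, the four signed terms therefore decrease by at most

$$
2nd\alpha,\qquad0,\qquad2\sqrt\alpha R^2,\qquad\frac{5\sqrt\alpha R^2}{\gamma}+\frac{18\alpha R^2}{\gamma^2},
$$

respectively. The sum is at most $27\sqrt\alpha R^2/\gamma\le2\epsilon$. Thus $\mathcal L(\Gamma_0,Z_0)\ge e^{-\epsilon}\mathcal L(I,Z^*)$ on $\mathcal E\times\mathcal F$.

For each transcript in $\mathcal F$, we have $\mathbb E\,\mathcal L(I,Z^*)=\int\mathsf n_{I-G}(Z-Y)\,dZ=1$. Hence, for any measurable set $\mathcal A$ of transcripts,

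$$
\widetilde{\mathbb P}_\theta^\pi(\mathcal A)\ge e^{-\epsilon}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal A\cap\mathcal F}\mathcal L(I,Z^*)\,d\mathbb P_\theta^\pi\Big]\ge e^{-\epsilon}\big(\mathbb P_\theta^\pi(\mathcal A\cap\mathcal F)-3\epsilon\big).
$$

The last step uses that the inner integral is at most one. Combining this with (11) proves the claim. ∎

**Theorem 2.** Let Assumption 1 hold, let $\Sigma$ dominate $\Theta$, and let $\eta,\epsilon\in(0,1)$. There is an integer $T_0$, bounded by a universal polynomial in $n,m,\beta,|\Sigma|,1/\eta,1/\epsilon$, with the following property. For every $E>0$ and $T\ge1$, there is one deterministic input $u$ of length $N$, where

$$
N=\lceil30(T+T_0)/\eta\rceil,\qquad\|u\|_2^2\le(1+\eta)|\Sigma|E,
$$

such that, for every $\theta\in\Theta$ and every strategy $\pi$ of length $T$, Algorithm 1 satisfies

$$
\mathrm{TV}(\widetilde{\mathbb P}_\theta^\pi,\mathbb P_\theta^\pi)\le\epsilon+\mathbb P_\theta^\pi(\text{the energy of }\pi\text{ exceeds }E).\tag{12}
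$$

*Proof.* Set $\gamma=\eta/5$ and $\epsilon'=\epsilon/6$. Take $u^\circ$ and $T_1$ from Lemma 3, and take $\alpha$ from Lemma 4 with $\epsilon'$ in place of $\epsilon$. Let

$$
T_0=T_1+\Big\lceil\frac{64n\beta d^2}{\alpha^2\epsilon'}\Big\rceil,\qquad u=\sqrt{\frac{1+\gamma}{1-\gamma}E}\;u^\circ,
$$

with $u$ padded by zeros. The energy bound follows from $(1+\gamma)^2/(1-\gamma)\le1+5\gamma$.

**Part I (the open-loop experiment).** Let $\bar\Gamma=(1+\alpha/2)\,\mathbb E\Gamma_0$. By (4), (6) and $N\ge6(T+T_0)/\gamma$, every $f=v^\top V_\theta$ satisfies

$$
(1-\gamma)\,v^\top\bar\Gamma v\ \ge\ (1+\gamma)E\|f\|_\infty^2+2(1+1/\gamma)(T+T_0)\,v^\top Wv.\tag{13}
$$

If $v\ne0$ and $v^\top Wv=0$, then $v_x=0$ and $f$ is a nonzero constant. Hence $\bar\Gamma\succ0$. By (5) with $\alpha/2$, the hypothesis of Lemma 4 holds with $\epsilon'$.

**Part II (the adaptive experiment).** Along each trajectory of $\pi$, linearity gives $\phi=\phi^{\mathrm u}+\phi^{\mathrm w}$. Here $\phi^{\mathrm u}$ is the noise-free response to the realized input, and $\phi^{\mathrm w}$ is the response to the noise alone. If the realized energy is at most $E$, then $\|v^\top\phi^{\mathrm u}\|_{[T]}^2\le E\|f\|_\infty^2$ for all $v$, however the input was chosen.

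Apply Lemma 2 with zero input, horizon $T+T_0$ and tolerance $1$. With probability at least $1-\epsilon'$, it gives $\|v^\top\phi^{\mathrm w}\|_{[T]}^2\le2(T+T_0)v^\top Wv$ for all $v$. On these two events, Young's inequality and (13) yield $G\preceq(1-\gamma)\bar\Gamma$. Lemma 4 now gives (12). ∎

Suppose that an adaptive strategy with energy at most $E$ meets some specification with probability $1-\delta$. By (12), Algorithm 1 meets the same specification with probability at least $1-\delta-\epsilon$. This holds plant by plant, so it covers both worst-case and Bayesian guarantees on $\Theta$. The mass $|\Sigma|$ can be chosen arbitrarily close to $\kappa(\Theta)$, which is polynomially bounded by (3).

### C. Optimality of the energy factor

As in [1], with performance output $z_k=x_k$, the squared $H_2$ norm under $u_k=Kx_k$ is

$$
J(K,\theta)=\sum_{k\ge0}\|(A+BK)^k\|_F^2 .
$$

For a tolerance $t>0$, consider the specification

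$$
J(K,\theta)\le(1+t)\min_{K'}J(K',\theta).\tag{14}
$$

**Theorem 3.** Let Assumption 1 hold, let $m\le n$, and let the interior of $\Theta$ be dense in $\Theta$. Fix $0<c<\kappa(\Theta)$ and $y>0$. Set $\delta=Q(y)$, and fix $\delta'$ with

$$
\delta<\delta'<Q\big(y\sqrt{c/\kappa(\Theta)}\big).
$$

There is a length $T$ such that, for every $N$, there are a finite set $\Theta'\subset\Theta$, a tolerance $t>0$ and a budget $E>0$ with the following properties.

**I.** Some strategy of length $T$ and energy at most $E$ violates (14) with probability at most $\delta$ for every $\theta\in\Theta'$.

**II.** Every open-loop strategy of length $N$ and expected energy at most $cE$ violates (14) with probability at least $\delta'$ for some $\theta\in\Theta'$. This includes strategies designed for $\Theta'$ and $t$.

*Proof.* Choose $0<\kappa'<\kappa(\Theta)$ and $y'>y$ such that $Q(y'\sqrt{c/\kappa'})>\delta'$.

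**Part I (duality).** Let $\mathcal M$ be the convex hull of the functions $f^{\mathsf H}f$, where $f=v^\top V_\theta$, $\theta\in\Theta$ and $\|f\|_\infty=1$. The spectra of mass one form a convex weak-* compact set. For a separately continuous bilinear function on two convex sets, one of which is compact, the maximum and the infimum can be exchanged [20]. Thus

$$
\frac1{\kappa(\Theta)}=\max_{|\Sigma|=1}\ \inf_{M\in\mathcal M}\int\operatorname{tr}(M\,d\Sigma)=\inf_{M\in\mathcal M}\ \max_{\mathbb T}\lambda_{\max}(M).
$$

So there are finitely many $f_i=v_i^\top V_{\theta_i}$ with $\|f_i\|_\infty=1$, and probabilities $p_i$, such that

$$
\sum_ip_if_i^{\mathsf H}f_i\prec I/\kappa'\quad\text{on }\mathbb T.\tag{15}
$$

This strict inequality survives small changes of $(\theta_i,v_i)$ followed by renormalization. We may therefore assume that each $\theta_i$ is interior to $\Theta$, that each $B_i$ has full column rank, and that the first columns $B_ie_1$ are distinct.

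**Part II (pairs that need different controllers).** Let $A$ be stable and $B$ have full column rank. The finite sublevel sets of $J(\cdot,\theta)$ are compact, so a minimizer exists. Let $X\succeq I$ solve $X=I+(A+BK)^\top X(A+BK)$. A stabilizing gain $K$ is stationary exactly when $B^\top X(A+BK)=0$. At such a gain, subtracting Lyapunov equations gives, for every stabilizing $K'$,

$$
J(K',\theta)-J(K,\theta)=\sum_{k\ge0}\big\|X^{1/2}B(K'-K)(A+BK')^k\big\|_F^2\ge\|B(K'-K)\|_F^2.\tag{16}
$$

Hence the stationary gain $K^*(\theta)$ is unique and optimal, and its Hessian is positive definite. It is smooth in $\theta$ by the implicit function theorem.

Since $K^*([A+BL\ \ B])=K^*(\theta)-L$, the derivative of $K^*$ at $\theta_i$ is nonzero. The vectors $v$ for which it vanishes on all matrices $av^\top$ therefore form a proper subspace. After another small change of $v_i$, there is a unit vector $a_i$ such that the derivative in direction $a_iv_i^\top$ is nonzero. For $s>0$, set

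$$
\theta_i^\pm=\theta_i\pm s\,a_iv_i^\top,\qquad\Theta'=\{\theta_i^\pm\}_i,\qquad E=(\sigma y'/s)^2 .
$$

For all small $s$, these plants lie in $\Theta$ and $K^*(\theta_i^+)\ne K^*(\theta_i^-)$. By (16), there is then a tolerance $t>0$ such that, for each $i$, no gain satisfies (14) for both signs.

**Part III (an adaptive strategy).** The $\ell_2$ gain of $f_i$ is one. Hence there are a length $T$ and unit-energy inputs $g_i$, supported on $\{1,\dots,T-1\}$, with $l_i:=\|f_ig_i\|_{[T]}>y/y'$. They depend on neither $s$ nor $N$.

First apply $u_0=E^{1/4}e_1$, and select the index $i$ for which $B_ie_1$ is closest to $E^{-1/4}x_1$. As $s\to0$, the index is correct with probability tending to one. Then apply $(E-\sqrt E)^{1/2}g_i$ and compute

$$
U=E^{-1/2}\sum_{k<T}(v_i^\top\phi_k)\,a_i^\top(x_{k+1}-\theta_i\phi_k).
$$

Return $K^*(\theta_i^+)$ if $U>0$, and $K^*(\theta_i^-)$ otherwise.

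Under $\theta_i^\pm$, we have $a_i^\top(x_{k+1}-\theta_i\phi_k)=\pm s\,v_i^\top\phi_k+a_i^\top w_k$. Moreover, $E^{-1/2}v_i^\top\phi_k\to(f_ig_i)_k$ in probability. Thus $U$ converges in law to $\mathcal N(\pm\sigma y'l_i^2,\sigma^2l_i^2)$. The error probability tends to $Q(y'l_i)<\delta$, which proves statement I for small $s$.

**Part IV (open-loop strategies).** Condition on the seed, so that the input $u$ is deterministic. For fixed $i$, the states are in one-to-one correspondence with the residuals $(x_{k+1}-\theta_i\phi_k)_{k<N}$. Under $\theta_i^\pm$, these residuals are jointly Gaussian with means $\pm s\,a_i(f_i^\pm u)_k$, where $f_i^\pm=v_i^\top V_{\theta_i^\pm}$. Their covariance does not depend on $u$ and tends to $\sigma^2I$ as $s\to0$.

Replacing this covariance by $\sigma^2I$ changes each law by $o(1)$ in total variation, uniformly in $u$. Let $\bar f_i=(f_i^++f_i^-)/2$. The two means are at distance at most $2s\|\bar f_iu\|_2$. Every test between the two signs therefore has average error at least

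$$
Q\big(s\|\bar f_iu\|_2/\sigma\big)-o(1).
$$

By Part II, the same bound holds for the average probability of violating (14).

For small $s$, (15) also holds for the $\bar f_i$. Parseval's identity then gives $\sum_ip_i\|\bar f_iu\|_2^2\le\|u\|_2^2/\kappa'$. The function $x\mapsto Q(\sqrt x)$ is convex and decreasing. By Jensen's inequality over $i$ and the seed, the average violation probability is at least

$$
Q\Big(\frac s\sigma\sqrt{cE/\kappa'}\Big)-o(1)=Q\big(y'\sqrt{c/\kappa'}\big)-o(1).
$$

This exceeds $\delta'$ for small $s$, which proves statement II. ∎

**Corollary 1.** Under the assumptions of Theorem 3, the price of open-loop exploration equals $\kappa(\Theta)$.

*Proof.* By Theorem 2, every factor above $\kappa(\Theta)$ is sufficient. By Theorem 3, a factor below $\kappa(\Theta)$ fails Definition 1 for $\epsilon<\delta'-\delta$. ∎

**Remark 1.** A nondegenerate closed ellipsoid of stable plants satisfies Assumption 1 and has dense interior. So does $\Theta_\Lambda$ if $\Lambda$ is convex with nonempty interior: replace $A$ by $(1-s)A+s\lambda_0I$, where $\lambda_0$ is a real interior point. The same holds for a nondegenerate real interval: move the diagonal of the real Schur form of $A$ to distinct interior points.

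### D. Discussion

*Summary.* The sequential structure of [1] can reproduce the final outcome of any dual controller, and $\kappa(\Theta)$ is the worst-case energy factor for doing so. The objective may even be chosen after the experiment. The full gap already arises for a strategy that adapts only once, after its first measurement.

*Limitations.* The replay needs Gaussian noise of known variance and a measured state. It reproduces the resulting controller, but not the running cost incurred on the plant during exploration. The input is constrained in energy and not in amplitude, and the polynomial $T_0$ has not been optimized. Theorem 3 is a worst-case statement over tasks, with a finite prior, a small tolerance and a large budget. For a particular task, a targeted design such as [1] may need much less energy than Theorem 2. We do not give an efficient method for computing $\kappa$ on a general ellipsoid, although any region enclosing its poles yields the explicit spectrum of Theorem 1.I.

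*Related approaches.* The fundamental lemma [10] generates all noise-free trajectories from one experiment, and [21] extends this representation to random variables. Theorem 2 is a statistical counterpart, in which one noisy experiment generates the law of a closed-loop experiment without measurements of the disturbance. Compared with [5]–[9], it treats all objectives simultaneously. Theorem 1 identifies the limiting minimax spectrum for this comparison on an arbitrary pole region.

## VI. Examples

### A. Real poles

Let $\Lambda=[\lambda_-,\lambda_+]$ and $a_\lambda=(1-\lambda)/(1+\lambda)$. Then

$$
P_\lambda(e^{j\omega})=\frac{a_\lambda}{a_\lambda^2\cos^2(\omega/2)+\sin^2(\omega/2)} .
$$

The maximum over $a_\lambda>0$ is $1/|\sin\omega|$, attained at $a_\lambda=|\tan(\omega/2)|$. Thus $q=1/|\sin\omega|$ on the band $a_{\lambda_+}\le|\tan(\omega/2)|\le a_{\lambda_-}$. This is exactly a $1/f$ spectrum in the bilinear frequency $\tan(\omega/2)$. Below and above the band, $q$ equals $P_{\lambda_+}$ and $P_{\lambda_-}$, respectively, and each part contributes $1/2$ to $S$. Hence

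$$
S=1+\frac1\pi\log\frac{a_{\lambda_-}}{a_{\lambda_+}} .\tag{17}
$$

For $\Lambda=[0,0.999]$, we obtain $S\approx3.42$. Thus $\kappa\le6.84\,mn$ for every order, and $\kappa/(mn)$ tends to about $1.71$. A flat dominating spectrum needs mass $m(1+1999n)$, because the reproducing kernel at $\omega=0$ attains equality in Lemma 1.III.

### B. Resonant poles

For the disc $|\lambda|\le\rho$, we have $\beta/2\le q\le\beta$. By (3) and Theorem 1.II, a flat spectrum is optimal up to a universal constant for $n\ge2$, and $\kappa$ is of order $mn/(1-\rho)$. At $\rho=0.999$, we have $S>999$. For equal stability margins, adaptation can therefore save far more energy with unknown resonances than with unknown real time constants.

### C. The chain in [1]

The example in [1] has one input and four poles at $0.49$. For every direction $v$, Lemma 1.III gives

$$
\|f\|_\infty^2\le\Big(1+4\cdot\frac{1.49}{0.51}\Big)\|f\|_2^2\le12.7\,\|f\|_2^2 .
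$$

Per unit of energy, no input produces more than $12.7$ times the input-driven excitation of stationary white noise. The improvement of about $10$ reported in [1] is close to this ceiling. The ceiling does not depend on the weak couplings that make the chain hard to learn.

## VII. Conclusion

For uniformly stable linear systems with measured state and Gaussian noise, one open-loop experiment can replace all adaptive experiments with a given length and energy budget. For priors with dense interior and $m\le n$, the infimum of the sufficient energy factors is exactly the value of the spectral program in Definition 2. For a pole region, this value is asymptotic to $mnS/2$, and the optimal spectrum approaches the Poisson envelope (7). Amplitude constraints and partial state measurements remain open.

## Appendix A: Proof of Lemma 1

On $\mathbb T$, let $\Psi=\prod_ib_{\lambda_i}=\zeta^{\bar n}\bar\chi/\chi=e^{j\psi}$. The phase $\psi$ has derivative $\tau>0$ and increases by $2\pi\bar n$ around the circle.

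**Part I.** Normalize $\|f\|_\infty=1$, and put $g=c(2\|f\|^2-1)$ with $0<c<1$. For each $t\in\mathbb R$, the function $|\chi|^2(g-\cos(\psi-t))$ is a real trigonometric polynomial of degree at most $\bar n$. It has sign $(-1)^{l+1}$ where $\psi-t=l\pi$. Since it has at most $2\bar n$ zeros, it has exactly one between any two consecutive such points.

Given $\omega_0$, choose $t$ with $\psi(\omega_0)-t=\pm\arccos g(\omega_0)$. Then $\omega_0$ is one of these zeros. The directions of the sign changes for the two choices give

$$
|g'|\le\tau\sqrt{1-g^2}.
$$

Letting $c\to1$ proves the derivative bound. It also shows that $\arccos(2\|f\|^2-1)$ is $1$-Lipschitz as a function of $\psi$. If $\psi_0$ is the phase at a maximum of $\|f\|$, then $\|f\|^2\ge\cos^2((\psi-\psi_0)/2)$ for $|\psi-\psi_0|\le\pi$. Integration gives $\int\|f\|^2\tau\,d\mu\ge1/2$.

**Part II.** It suffices to treat scalar $f$. The function $g=\zeta^{\bar n}\bar p/\chi$ on $\mathbb T$ extends analytically to the disc, and $f=\Psi\bar g$. Apply $-j\,d/d\omega$ and take the inner product with $f$. This yields

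$$
\sum_kk|f_k|^2=\int\tau|f|^2d\mu-\sum_kk|g_k|^2\le\|\tau\|_\infty\|f\|_2^2 .
$$

**Part III.** The scalar functions $p/\chi$ form the space $H^2\ominus\zeta\Psi H^2$, whose reproducing kernel is

$$
\mathcal K(\zeta,\xi)=\frac{1-\zeta\Psi(\zeta)\overline{\xi\Psi(\xi)}}{1-\zeta\bar\xi}.
$$

For $\zeta=e^{j\omega}$, we have $\mathcal K(\zeta,\zeta)=\mathcal K(\bar\zeta,\bar\zeta)=1+\tau$ and $|\mathcal K(\zeta,\bar\zeta)|\le\min\{1+\tau,|\sin\omega|^{-1}\}$. If $p$ is real, then $2|f(\zeta)|=\bar af(\zeta)+af(\bar\zeta)$ for some $|a|=1$. Cauchy–Schwarz gives

$$
4|f(\zeta)|^2\le\big(2\mathcal K(\zeta,\zeta)+2|\mathcal K(\zeta,\bar\zeta)|\big)\|f\|_2^2 .\qquad∎
$$

## Appendix B: Proof of Theorem 1.II

Let $\nu$ be admissible, with mass $|\nu|$. Average (9) over the two signs, and use $k\ge(n-r'+1)/2$ and $\int|g(b_\lambda)|^2P_\lambda\,d\mu=\|g\|_2^2$. This gives

$$
\int|g(b_\lambda)|^2d\nu\ \ge\ \frac{n-r'+1}{8}\|g\|_2^2 .\tag{18}
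$$

**Part I (disc).** Let $\Lambda$ have radius $\rho$. For $|\lambda|=\rho$, take $g(\xi)=1+\bar\lambda\xi$. Then $|g(b_\lambda)|^2=(1-\rho^2)P_\lambda$. Averaging (18) over the argument of $\lambda$ gives

$$
|\nu|\ge\frac{(n-1)(1+\rho^2)}{8(1-\rho^2)}\ge\frac{(n-1)S}{16}.
$$

**Part II (interval).** Take $g(\xi)=1-\xi^2$. With $a_\lambda$ as in Section VI-A,

$$
|g(b_\lambda)|^2=4\operatorname{sech}^2\big(\log|\tan(\omega/2)|-\log a_\lambda\big).
$$

Its integral with respect to $\log a_\lambda$ is at most $8$. Integrating (18) and using (17) gives $8|\nu|\ge\pi(n-1)(S-1)/4$. The choice $g=1$ gives $|\nu|\ge n/8$. Together, these bounds prove the claim for $n\ge2$.

**Part III (general region).** Let $M=\max\{1,\lfloor S/11\rfloor\}\ge S/22$. Cutting $\mathbb T$ at quantiles of $\nu$ leaves at most $M$ open arcs, each of mass at most $|\nu|/M$. We claim that $\int_{\mathcal I}P_\lambda\,d\mu\ge1/4$ for some $\lambda\in\Lambda$ and one of these arcs $\mathcal I$.

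Suppose otherwise. Then there are at least five arcs, so $11M\le S$. Give the disc its hyperbolic metric of curvature $-1$, for which Harnack's inequality reads $P_{\lambda'}\le e^{\operatorname{dist}(\lambda,\lambda')}P_\lambda$. Seen from any point within distance $1/2$ of $\Lambda$, each arc has harmonic measure below $1/2$. All such points therefore lie in the ideal polygon spanned by the cut points, whose area is less than $\pi M$.

A hyperbolic disc of radius $1/2$ has area at least $\pi/4$. Hence a maximal $1$-separated subset $\{\lambda_i\}$ of $\Lambda$ has fewer than $4M$ points. Harnack's inequality gives $q\le e\sum_iP_{\lambda_i}$, so $S<4eM<11M$. This contradiction proves the claim.

For the resulting $\lambda$ and $\mathcal I$, the arc $b_\lambda(\mathcal I)$ has angle at least $\pi/2$. Convolve the indicator of its concentric subarc of angle $\pi/4$ with the probability density proportional to $\cos^{2r}(\omega/2)$. By the Fejér–Riesz theorem, the result is $|g|^2$ for a polynomial $g$ of degree at most $r$. It satisfies $|g|\le1$ and $\|g\|_2^2=1/8$. Outside $b_\lambda(\mathcal I)$,

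$$
|g|^2\le(2r+1)\cos^{2r}(\pi/16)\le1/M
$$

if $r=\lceil C\log(2S)\rceil$ for a suitable universal constant $C$. Thus $\int|g(b_\lambda)|^2d\nu\le2|\nu|/M$. For $n\ge4r$, (18) now gives $|\nu|\ge nM/256\ge nS/5632$. ∎

## References

[1] J. Venkatasubramanian, J. Köhler, J. Berberich, and F. Allgöwer, "Sequential learning and control: Targeted exploration for robust performance," arXiv:2301.07995, 2023.

[2] A. A. Feldbaum, "Dual control theory I," *Avtomatika i Telemekhanika*, vol. 21, 1960.

[3] J. Umenberger, M. Ferizbegovic, T. B. Schön, and H. Hjalmarsson, "Robust exploration in linear quadratic reinforcement learning," in *Advances in Neural Information Processing Systems*, 2019.

[4] J. Venkatasubramanian, J. Köhler, and F. Allgöwer, "Beyond asymptotics: Targeted exploration with finite-sample guarantees," arXiv:2504.02380, 2025.

[5] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Task-optimal exploration in linear dynamical systems," arXiv:2102.05214, 2021.

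[6] K. Ito and A. Proutiere, "Optimal centered active excitation in linear system identification," arXiv:2604.05518, 2026.

[7] N. Chatzikiriakos, K. Jamieson, and A. Iannelli, "High effort, low gain: Fundamental limits of active learning for linear dynamical systems," arXiv:2509.11907, 2025.

[8] C. R. Rojas, J. S. Welsh, G. C. Goodwin, and A. Feuer, "Robust optimal experiment design for system identification," *Automatica*, vol. 43, pp. 993–1008, 2007.

[9] C. R. Rojas, J. C. Agüero, J. S. Welsh, G. C. Goodwin, and A. Feuer, "Robustness in experiment design," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

[10] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[11] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

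[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[15] P. Borwein, T. Erdélyi, and J. Zhang, "Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces," *J. London Math. Soc.*, vol. 50, 1994.

[16] B. Ninness and H. Hjalmarsson, "Variance error quantifications that are exact for finite-model order," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[17] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

[18] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

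[19] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[21] G. Pan, R. Ou, and T. Faulwasser, "On a stochastic fundamental lemma and its use for data-driven optimal control," arXiv:2111.13636, 2021.
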